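# THE COST OF PARTITIONING IN ON-LINE SELECTION UNDER A SUM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known number $n$ of items, with sizes independent and uniform on $[0,1]$, are inspected in sequence. Each must be rejected or packed at once, and the expected number packed is to be maximized. Let $\Delta_n(c)$ be the amount by which the optimum for $c\ge2$ bins of capacity 1 falls short of the optimum for one bin of capacity $c$. Coffman, Flatto and Weber observed that $\Delta_n(c)\le c$. We determine how far this bound can be improved when $c/n$ is small.

With $H_m$ the $m$th harmonic number, we prove that, uniformly in $c\geq 2$,
$$
\left(\tfrac12-o(1)\right)H_{c-1}\sqrt{2c/n}\ \le\ \Delta_n(c)\ \le\ (1+o(1))H_{c-1}\sqrt{2c/n}\qquad\text{as } c/n\to0 .
$$
Neither constant can be improved: $\Delta_n(2)\sim n^{-1/2}$, while $\Delta_n(c)\sim\sqrt{2c/n}\,\log c$ if $c\to\infty$ and $c/n\to0$. In particular, for $c=o(n)$ the cost of partitioning tends to zero if and only if $c=o(n/\log^2n)$.

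BELLMAN EQUATION; DUAL BIN PACKING; LOWER BOUND; ON-LINE DECISION

## 1. Introduction

Items whose sizes are independent and uniform on $[0,1]$ arrive one at a time. Their number $n$ is known. An *on-line* rule accepts or rejects each item on arrival and may not revise its decisions. In the *pooled problem* the accepted sizes must sum to at most $c$, and $E_n(c)$ denotes the largest expected number that can be accepted. In the *packing problem* $c$ is an integer, and each accepted item must be put immediately and permanently into one of $c$ bins of capacity 1. We write the optimal value of the packing problem as $E_n(c)-\Delta_n(c)$, and call $\Delta_n(c)$ the *cost of partitioning*.

Coffman, Flatto and Weber [6] proved that $E_n(c)\sim\sqrt{2cn}$ for fixed $c$, and also for a fixed ratio $c/n<1/2$. They carried the first of these results over to bins by remarking that $\Delta_n(c)\le c$. This allows a loss of one item per bin. Our purpose is to find the true loss.

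Put $H_m=1+\frac12+\cdots+\frac1m$. We prove that, uniformly in $c\ge2$,
$$
\tfrac12-o(1)\ \le\ \frac{\Delta_n(c)}{H_{c-1}\sqrt{2c/n}}\ \le\ 1+o(1)\qquad\text{as } c/n\to0. \tag{1}
$$
Both ends are attained. For two bins,
$$
\Delta_n(2)\sim n^{-1/2},
$$
and for many bins,
$$
\Delta_n(c)\sim\sqrt{2c/n}\,\log c\qquad\text{as } c\to\infty,\ c/n\to0 .
$$
Thus, when $c/n$ is small, the bound of [6] can be divided by a factor of order $\sqrt{cn}/\log c$, and by no more. The capacity can be cut into $o(n/\log^2n)$ bins at a total cost of $o(1)$ items. With $c\sim\kappa n/\log^2n$ bins the cost converges to $\sqrt{2\kappa}$. When $c/n$ is a sufficiently small positive constant, the cost has order $\log n$.

Earlier work compares on-line rules with an off-line optimum, or with the bound $E_n(c)\le\sqrt{2cn}$ of Bruss and Robertson [4]. Rhee and Talagrand [14] estimated the error in this bound, and Arlotto and Xie [1] showed that it is $O(\log n)$ for $c\le n/2$. Jiang and Zhang [10] treated several bins; their Theorem 1 gives an error of $O(c^2\log n)$ in our setting. A logarithmic error is already present with one bin, where Gnedin and Seksenbayev [8] obtain $\sqrt{2n}-\frac1{12}\log n+O(1)$ for Poisson arrivals. Comparisons of this kind therefore cannot detect a quantity as small as $\Delta_n(c)$. We compare the two on-line optima directly, although we know neither of them to the accuracy of (1). We are not aware of an earlier lower bound on their difference.

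The off-line packing problem with random sizes was analyzed by Bruno and Downey [3] and by Rhee and Talagrand [15]. In classical bin packing, where nothing may be rejected, on-line rules that know $n$ are studied in [2] and [12]. The elementary fact behind our lower bounds is familiar from that subject (see [5]): an item fills a given gap to within $w$ with probability at most $w$. The additional difficulty here is to convert unfilled space into lost items. The pooled optimum also leaves space unfilled, and for moderate $c$ it leaves far more than the amount we need to measure. Theorem 4 makes this conversion.

In storage terms, $\Delta_n(c)$ is what would be gained by allowing records to straddle the boundaries between $c$ equal blocks of memory.

## 2. The Bellman equations and the pooled problem

Time is counted backwards. At time $t$ there remain $t$ items, and the next has size $X_t$. The history $X_n,\dots,X_{t+1}$ is denoted by $\mathcal F_t$. We have $E_0=0$ and
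$$
E_t(x)=\int_0^1\max\{E_{t-1}(x),\,1+E_{t-1}(x-u)\}\,du, \tag{2}
$$
where the second alternative is omitted if $u>x$. It is optimal to accept $X_t$ when it does not exceed
$$
z_t(x)=\max\{u\in[0,\min(x,1)]:\ E_{t-1}(x)-E_{t-1}(x-u)\le1\}.
$$

The unused capacity of a bin is called its *gap*. For a vector of gaps $r\in[0,1]^c$, let $|r|=\sum r_i$, and let $B_t(r)$ be the optimal value of the packing problem. Then $B_0=0$ and
$$
B_t(r)=\int_0^1\max\Big\{B_{t-1}(r),\ \max_{i:\,r_i\ge u}\big(1+B_{t-1}(r-u\mathbf e_i)\big)\Big\}\,du. \tag{3}
$$
Clearly $B_t(r)\le E_t(|r|)$, and $\Delta_n(c)=E_n(c)-B_n(1,\dots,1)$.

We need only coarse information about $E_t$. Part (i) below is stated in [6], and part (ii) is essentially due to [4] and [14]. We include the short proofs. A prime denotes the right derivative.

**Theorem 1.** *Let $t\ge1$ and $K=\sqrt{2tx}$.*

(i) *$E_t$ is non-decreasing and concave, and $E_t(0)=0$.*

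(ii) *$E_t(x)\le\min(tx,K)$. If $x\le t/2$, then $E_t(x)\ge K-\sqrt{2K}-1$.*

(iii) *If $x\le t/8$ and $K$ exceeds an absolute constant, then*
$$
E_t'(x)=\sqrt{\frac t{2x}}\,\big(1+O(K^{-1/4})\big),\qquad z_t(x)=\sqrt{\frac{2x}t}\,\big(1+O(K^{-1/4})\big),
$$
*and $E_{t-1}(x)-E_{t-1}(x-z_t(x))=1$.*

*Proof.* (i) Suppose that $f=E_{t-1}$ is Lipschitz and has the stated properties. Then $z=z_t(x)$ is non-decreasing in $x$. By (2), $E_t$ is Lipschitz, and for almost every $x$,
$$
E_t'(x)=(1-z)f'(x)+f(x)-f(x-z)+1_{\{x<1\}}(1-f(x))^+ .
$$
Where $z<1$ this equals $(1-z)f'(x)+1$, which is non-increasing and at least 1. Where $z=1$ it equals $f(x)-f(x-1)$, which is non-increasing and lies in $[0,1]$. This completes the induction.

(ii) Only items of size at most $x$ can be accepted, so $E_t(x)\le tx$. For $x>0$ let $v=\sqrt{2x/t}$. The number accepted is at most $x/v+\sum_i(1-X_i/v)^+$, whose mean is at most $K$.

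For the lower bound, accept the items of size at most $v$ until one does not fit. The total size $S$ of all such items has mean $x$ and variance at most $vx$, so $\mathbf E\min(S,x)\ge x-\sqrt{vx}$. By Wald's identity, the expected number of these items, up to and including any overflow, is at least $(2/v)(x-\sqrt{vx})=K-\sqrt{2K}$.

(iii) By concavity, $E_t'(x)$ lies between the difference quotients over the two adjacent intervals of length $xK^{-1/4}$. Part (ii) then gives the first estimate, even for $x\le t/4$. If $x\le t/8$, then $v=2x/K\le1/2$ and $t\ge2K$. Hence the slope of $E_{t-1}$ is $v^{-1}(1+O(K^{-1/4}))$ throughout $[x-2v,x]$. The other assertions follow. ∎

Parts (i) and (ii) imply
$$
E_t'(x)\le\min\big(t,\sqrt{2t/x}\big). \tag{4}
$$
The next estimate holds in every state, including those at the very end of the process.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for all $t\ge1$ and $y\ge0$,*
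$$
E_{t-1}'(y^-)\le C_1\big(1+E_t'(2y)\big),\qquad\text{where } y^-=(y-z_t(y)-1/t)^+ .
$$

*Proof.* By (4) we may assume $t>32$. Let $L$ be a large absolute constant and put $x=\max(2y,L/t)$.

If $x=L/t$, the left side is at most $t=\sqrt{Lt/x}$. If $x=2y$, then $y^-\ge y/2$. This follows from Theorem 1(iii) when $y\le t/8$, and from $y>4$ otherwise. So (4) bounds the left side by $\sqrt{8t/x}$.

It remains to bound $\sqrt{t/x}$. If $x>t/8$, it is at most $\sqrt8$. If $x\le t/8$, Theorem 1 shows that it is at most $2E_t'(x)\le2E_t'(2y)$. ∎

From now on we write
$$
\theta=c/n,\qquad \varepsilon=\sqrt{2\theta},\qquad \Delta=\Delta_n(c).
$$

The following heuristic explains the form of (1). A good rule accepts items up to size about $\varepsilon$, and values capacity at about $1/\varepsilon$ items per unit. It consumes capacity at rate $\theta$. Hence, when all but $j$ bins are nearly full, at most about $t=j/\theta$ items remain. A nearly full bin that waits for one last item faces Moser's stopping problem [13], and its expected final gap is about $2/t$. Summing over $1\le j<c$ gives a cost of $2\theta H_{c-1}/\varepsilon=\varepsilon H_{c-1}$.

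A bin that can take *every* item that fits does twice as well, ending with a gap of about $1/t$. This is possible when $c=2$. When $c$ is large there are too few very small items to go around.

## 3. Martingale estimates

Fix $0<\eta<1/10$. Constants implied by $O(\cdot)$, and a positive constant $b$ whose value may change, can depend on $\eta$ but not on $n$, $c$ or $t$. We always take $\varepsilon$ sufficiently small in terms of $\eta$.

Call $(t,y)$ *regular* if $|y-\theta t|\le\eta\theta t$. By Theorem 1(iii), if $(t,y)$ is regular and $\varepsilon t$ is sufficiently large, then
$$
\left|\frac{z_t(y)}{\varepsilon}-1\right|\le\eta,\qquad |\varepsilon E_{t'}'(x)-1|\le\eta\quad\text{for } t'\in\{t-1,t\},\ |x-y|\le3\varepsilon. \tag{5}
$$

We use Freedman's inequality [7]. If a martingale starts at 0, has increments bounded in absolute value by $M$, and has conditional variances summing to at most $v$, then its absolute value reaches $\lambda$ with probability at most
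$$
2\exp\{-\lambda^2/(2v+2M\lambda)\}. \tag{6}
$$
We apply it to the ratio of remaining capacity to remaining time, as is customary in the analysis of re-solving rules (see [9]).

**Theorem 2.** *Let $y_t\ge0$ be an adapted process with $y_n=c$ and*
$$
y_{t-1}=y_t-X_t1\{X_t\le z_t(y_t)\}-w_t. \tag{7}
$$
*Let $\sigma$ be the largest $t$ for which $(t,y_t)$ is not regular, or 0 if there is none. If $\varepsilon s$ is sufficiently large, then*
$$
\mathbf P\Big(\sigma\ge s,\ \sum_{t>\sigma}\frac{|w_t|}{t-1}\le\frac{\eta\theta}3\Big)\le2e^{-b\varepsilon s}.
$$

*Proof.* With $\xi_t=X_t1\{X_t\le z_t(y_t)\}$ we have
$$
\frac{y_{t-1}}{t-1}-\frac{y_t}t=\frac{y_t/t-\xi_t-w_t}{t-1}.
$$
For $t>\max(\sigma,s)$, Theorem 1(iii) gives
$$
\mathbf E(\xi_t\mid\mathcal F_t)=z_t(y_t)^2/2=y_t/t+O\big(\theta(\varepsilon t)^{-1/4}\big).
$$
The error terms, divided by $t-1$, sum to $O(\theta(\varepsilon s)^{-1/4})$, which is at most $\eta\theta/3$. On the event in question, the martingale sum
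$$
\sum_{t>\max(\sigma,s)}\frac{\xi_t-\mathbf E(\xi_t\mid\mathcal F_t)}{t-1}
$$
must therefore have absolute value at least $\eta\theta/3$. Its increments are at most $2\varepsilon/s$ in absolute value, and its conditional variances sum to $O(\varepsilon^3/s)$. Now apply (6). ∎

We next show that an optimal packing rule stays regular if $\Delta$ is not too large. Let $r^t$ be its vector of gaps at time $t$, and let $x_t=|r^t|$. Define

- $\mathcal R_s$, the event that $(t,x_t)$ is regular for all $s\le t\le n$;
- $J_s$, the number of times $t>s$ at which $(t,x_t)$ is regular and an item larger than $3\varepsilon$ is accepted.

**Lemma 2.** *If $s\le n$ and $\varepsilon s$ is sufficiently large, then*
$$
1-\mathbf P(\mathcal R_s)=O\Big(\frac{1+\Delta}{\sqrt{\varepsilon s}}\Big),\qquad \mathbf EJ_s\le\Delta. \tag{8}
$$
*Moreover, for every $s\le n$,*
$$
\Delta\ge\mathbf E\big[E_s(x_s)-B_s(r^s)\big]. \tag{9}
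$$

*Proof.* Regard the packing rule as a rule for the pooled problem. Let $\ell_t\ge0$ be the amount by which its decision at time $t$ falls short of the maximum in (2). Telescoping gives
$$
\Delta=\mathbf E\sum_{t>s}\ell_t+\mathbf E\big[E_s(x_s)-B_s(r^s)\big].
$$
Both terms are non-negative. This proves (9), and also $\mathbf E\sum_{t>s}\ell_t\le\Delta$.

Consider a regular time $t>s$, and put $z=z_t(x_t)$. The function $u\mapsto E_{t-1}(x_t)-E_{t-1}(x_t-u)$ is convex, vanishes at 0, and equals 1 at $z$. Thus a decision that disagrees with the threshold $z$ has $\ell_t\ge|X_t/z-1|$. In particular, each item counted by $J_s$ has $\ell_t\ge1$, and so $\mathbf EJ_s\le\Delta$.

The process $x_t$ satisfies (7), with $|w_t|=X_t$ at a disagreement and $w_t=0$ otherwise. For $0<\delta\le1$ it follows that, at regular times,
$$
|w_t|\le2z\,1\{|X_t/z-1|\le\delta\}+2z\ell_t/\delta .
$$
Taking $\delta=(\varepsilon t)^{-1/2}$ and summing over regular $t>s$, we obtain
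$$
\mathbf E\sum\frac{|w_t|}{t-1}=O\Big(\frac{\theta(1+\Delta)}{\sqrt{\varepsilon s}}\Big).
$$
Markov's inequality and Theorem 2 complete the proof. ∎

## 4. A packing rule and the upper bound

**Theorem 3.** *Uniformly in $c\ge2$, we have $\Delta_n(c)\le(1+o(1))\,\varepsilon H_{c-1}$ as $c/n\to0$.*

The rule that proves this accepts items according to the exact pooled thresholds, so its loss comes from the capacity it discards. It brings the bins one after another to a small gap, and then lets each wait for a last item. Put
$$
a=\frac{\varepsilon}{10},\qquad \gamma_t=\frac2{t+1},\qquad s=\lceil\varepsilon^{-4/3}\rceil,\qquad \tau_j=\Big\lceil\frac{(1-3\eta)j}{\theta}\Big\rceil\quad(1\le j<c).
$$
For small $\varepsilon$ we have $s<\tau_1<\dots<\tau_{c-1}<n$, and $\varepsilon s$ is large.

Number the bins $0,\dots,c-1$. Each is *filling*, *waiting* or *closed*, and initially all are filling. Let $y_t$ be the total gap of the bins not closed at time $t$.

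If the waiting bins have gaps $\rho_1\ge\dots\ge\rho_N$, set
$$
h_1=\rho_1,\qquad h_i=\min(\rho_i,\,h_{i-1}-\gamma_t).
$$
The $i$th waiting bin has *window* $(h_i-\gamma_t,h_i]$ and *displacement* $\rho_i-h_i$. The windows are disjoint, collisions being resolved as in linear probing [11]. This will make the chance that a bin closes the same whatever the positions of the other gaps.

At a time $t\ge s$ the rule *fails*, and rejects all remaining items, if one of the following holds:

- (F1) $(t,y_t)$ is not regular;
- (F2) some displacement exceeds $\gamma_t\sqrt{\varepsilon t}$;
- (F3) $t=\tau_j$ and bin $j$ is still filling.

If $t>s$ and the rule has not failed, it accepts $X_t$ exactly when $X_t\le z_t(y_t)$. An accepted item is placed by the first applicable instruction below.

- (a) If its size lies in a window, put it in the corresponding bin and close that bin.
- (b) If the highest-numbered filling bin is not bin 0, has gap at most $6a$, and would be left with a gap in $(4a,5a]$, put the item there. That bin is now waiting.
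- (c) Put it in the highest-numbered filling bin in which it leaves a gap greater than $5a$.

If there is no failure up to and including time $s$, only bin 0 is then still filling. The rule closes the waiting bins and uses bin 0 optimally.

We check that the rule is well defined. Consider a time $t\ge s$ without failure. By (F2), all windows lie in $(2a,5a]$. Hence $N\gamma_t\le3a$, and
$$
\rho_1+\dots+\rho_N\le15a^2/\gamma_t=0.15\,\theta(t+1). \tag{10}
$$
By (F3), every filling bin has number less than $2\theta t$. If (c) could not be carried out, every filling bin would have gap at most $5a+z_t(y_t)\le2\varepsilon$. Then
$$
y_t\le2\varepsilon(2\theta t+1)+0.15\,\theta(t+1)<(1-\eta)\theta t,
$$
contrary to regularity.

The sizes that trigger (b) are below $2a$, so they lie in no window. By (5), these sizes and all sizes in windows are accepted. Consequently, given $\mathcal F_t$, each waiting bin closes with probability exactly $\gamma_t$. Given also that (b) is used, the new gap is uniform on $(4a,5a]$.

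Define
$$
p_j(u)=\min\Big(1,\frac{u(u+1)}{\tau_j(\tau_j+1)}\Big),\qquad \nu(u)=\sum_{j=1}^{c-1}p_j(u).
$$
Since $p_j(u)=O(\min(1,(\theta u/j)^2))$, we have
$$
\nu(u)=O\big(\min(\theta u,\theta^2u^2)\big). \tag{11}
$$

**Lemma 3.** *Let $s\le u\le n$, let $j_1,\dots,j_m\ge1$ be distinct bins, and let $I_1,\dots,I_m$ be Borel subsets of $(4a,5a]$. The probability that the rule reaches time $u$ without earlier failure, with each bin $j_l$ waiting and having its gap in $I_l$, is at most*
$$
\prod_{l=1}^m p_{j_l}(u)\,|I_l|/a .
$$

*Proof.* For $t\ge u$ let
$$
q_t=\prod_{v=u+1}^t(1-\gamma_v)=\frac{u(u+1)}{t(t+1)}.
$$
At time $t$, give bin $j_l$ the weight $p_{j_l}(u)|I_l|/a$ if it is filling, the weight $q_t$ if it is waiting with gap in $I_l$, and the weight 0 otherwise. Let $M_t$ be the product of the $m$ weights, replaced by 0 after a failure.

Suppose that $k$ of these bins are waiting at time $t>u$. With probability $k\gamma_t$ one of them closes. Otherwise their combined weight is multiplied by $(1-\gamma_t)^{-k}$.

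If instruction (b) is applied to bin $j_l$, then $t-1\ge\tau_{j_l}$ by (F3). Its new weight therefore has conditional mean $q_{t-1}|I_l|/a$, which is at most its old weight. Hence
$$
\mathbf E(M_{t-1}\mid\mathcal F_t)\le(1-k\gamma_t)(1-\gamma_t)^{-k}M_t\le M_t .
$$
On the event in question $M_u=1$, and $M_n$ is the asserted bound. ∎

Let $w_t$ be the gap discarded by instruction (a) at time $t$, with $w_t=0$ if (a) is not used. Then (7) holds until failure or time $s$.

**Lemma 4.** *We have*
$$
\mathbf E\sum_{t>s}w_t\le(2+O(\varepsilon))\sum_{j=1}^{c-1}\frac1{\tau_j}, \tag{12}
$$
$$
\sum_{u\ge s}u\,\mathbf P(\text{the rule fails at time }u)=o(\varepsilon). \tag{13}
$$

*Proof of (12).* At time $u$ the displacement of the $i$th waiting bin is
$$
\max_{0\le m<i}\{m\gamma_u-(\rho_{i-m}-\rho_i)\}.
$$
Call this bin *$m$-crowded* if at least $m$ other waiting bins have gaps in $[\rho_i,\rho_i+m\gamma_u]$. A bin with displacement $d>0$ is $m$-crowded for some $m\ge d/\gamma_u$.

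Lemma 3 bounds the joint densities of the gaps. By that lemma and (11), the expected number of $m$-crowded bins at time $u$, counted only when there is no earlier failure, is at most
$$
\nu(u)\frac{(\nu(u)m\gamma_u/a)^m}{m!}\le\nu(u)(C\varepsilon)^m \tag{14}
$$
for a constant $C$. The expected sum of the displacements is therefore $O(\varepsilon\gamma_u\nu(u))$.

A waiting bin with displacement $d$ contributes $\gamma_u^2/2+\gamma_ud$ to $\mathbf E(w_u\mid\mathcal F_u)$. The terms $\gamma_ud$ have expected total
$$
O(\varepsilon)\sum_j\sum_u\gamma_u^2p_j(u)=O(\varepsilon)\sum_j1/\tau_j .
$$
If bin $j$ is first waiting at time $t$, then $t\ge\tau_j$, and its terms $\gamma_u^2/2$ have conditional expected total at most
$$
\sum_{u=1}^t\frac{u(u+1)}{t(t+1)}\cdot\frac2{(u+1)^2}\le\frac2{\tau_j}.
$$
This proves (12).

*Proof of (13).* By (14), failure (F2) occurs at time $u$ with probability $O(ue^{-\sqrt{\varepsilon u}})$.

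For (F1), extend $y_t$ beyond a failure or time $s$ by using (7) with $w_t=0$. By (F2), $w_t\le2\gamma_t\sqrt{\varepsilon t}\,1\{X_t\le\varepsilon\}$, and so
$$
\sum_{t>u}\frac{w_t}{t-1}\le\sum_{t>u}8\varepsilon^{1/2}t^{-3/2}\,1\{X_t\le\varepsilon\}.
$$
The terms on the right are independent and of size $O(\theta(\varepsilon u)^{-3/2})$, and their sum has mean $O(\theta(\varepsilon u)^{-1/2})$. By (6), the sum exceeds $\eta\theta/3$ with probability $O(e^{-b\varepsilon u})$. Theorem 2 now shows that (F1) occurs at time $u$ with probability $O(e^{-b\varepsilon u})$.

Suppose that (F3) occurs at $\tau_j$, and put $t'=\lceil(1-2\eta)j/\theta\rceil$. Regularity gives $y_{t'}<j$. Bins $0,\dots,j-1$ are still filling at time $t'$, so one of them has already received an item under (c). It follows that at time $t'$ all filling bins numbered $j$ or higher have gaps at most $2\varepsilon=20a$. There are at most $j$ such bins, because their numbers are less than $2\theta t'\le2j$.

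Say that the highest filling bin *advances* if it becomes waiting, or if its gap exceeds $6a$ and it receives an item with size in $[a/2,a]$. While the rule is running and bin $j$ is filling, each step produces an advance with conditional probability at least $a/2$. A bin with gap at most $20a$ can advance at most 30 times. Hence the probability of (F3) at $\tau_j$ is at most
$$
\mathbf P\big(\mathrm{Bin}(t'-\tau_j,\,a/2)\le30j\big).
$$
This binomial variable has mean at least $\eta j/(20\varepsilon)$, and $\varepsilon\tau_j\le 2j/\varepsilon$. The probability is therefore $O(e^{-b\varepsilon\tau_j})$.

Altogether, failure at $u$ has probability $O(u(\varepsilon u)^{-20})$. Since $\varepsilon s\ge\varepsilon^{-1/3}$, the sum in (13) is $O(\varepsilon^{-3}(\varepsilon s)^{-17})=o(\varepsilon)$. ∎

*Proof of Theorem 3.* Let $T$ be the time of failure, or $s$ if there is none. Let $S$ be the number of items accepted before time $T$. Every decision before $T$ attains the maximum in (2), so
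$$
E_n(c)=\mathbf E[S+E_T(y_T)]+\mathbf E\sum_{t>T}\big[E_{t-1}(y_{t-1}+w_t)-E_{t-1}(y_{t-1})\big]. \tag{15}
$$
By (5), each term of the last sum is at most $(1+\eta)w_t/\varepsilon$.

On failure the rule forgoes $E_T(y_T)\le T$. By (13), this costs $o(\varepsilon)$ in expectation.

Otherwise the rule discards $N$ waiting bins at time $s$, each with gap at most $\varepsilon/2$. By (10), capacity at least $\theta s/2$ remains, so by (4) the loss is at most $2N$. By Lemma 3 and (11), its expectation is $O(\theta^2s^2)=O(\varepsilon^{4/3})$.

Using (12) and $2\theta=\varepsilon^2$, we conclude that
$$
\Delta\le\frac{1+\eta}{1-3\eta}\,(1+O(\varepsilon))\,\varepsilon H_{c-1}+o(\varepsilon),
$$
uniformly in $c$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 5. The cost of small gaps

We turn to lower bounds. In view of (9), we need to bound $E_t(|r|)-B_t(r)$ from below. For $\gamma>0$ define
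$$
W_\gamma(r)=\sum_i\min(r_i,\gamma)-\max_i\min(r_i,\gamma).
$$
This counts the last $\gamma$ units of every gap except the largest. The next theorem says that, when $t\gamma$ is small, this capacity is almost worthless to a packing rule.

**Theorem 4.** *Let $C_2=2C_1$ and $A\ge\gamma>0$, and put $V(r)=\min(W_\gamma(r),A)$. If $C_2t\gamma\le1$, then for all $c\ge2$ and $r\in[0,1]^c$,*
$$
B_t(r)\le E_t\big(|r|-(1-C_2t\gamma)V(r)\big)+C_2t\gamma A. \tag{16}
$$
*Consequently,*
$$
E_t(|r|)-B_t(r)\ge(1-C_2t\gamma)V(r)E_t'(|r|)-C_2t\gamma A. \tag{17}
$$

*Proof.* Let $D(u)$ be the largest decrease in $V$ obtainable by packing an item of size $u$, with $D(u)=0$ if the item fits nowhere. Put $\bar D=\int_0^1D(u)\,du$. We first show that
$$
0\le D(u)\le\gamma,\qquad \bar D\le\gamma\max_ir_i,\qquad \bar D\le2\gamma V(r). \tag{18}
$$

Order the gaps so that $r_1\ge r_2\ge\cdots$, and let $m_i=\min(r_i,\gamma)$. Packing $u\le r_i$ in bin $i\ge2$ decreases $W_\gamma$ by $(m_i-r_i+u)^+$. Packing it in bin 1 decreases $W_\gamma$ by $(m_2-r_1+u)^+$. The decrease in $V$ is no larger. This gives the first two assertions, and also
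$$
\bar D\le\tfrac12m_2^2+\tfrac12\sum_{i\ge2}m_i^2\le\gamma W_\gamma(r).
$$
If $W_\gamma(r)\ge2A$, then $\bar D=0$. Otherwise $W_\gamma(r)\le2V(r)$. This proves (18).

We prove (16) by induction on $t$, the case $t=0$ being trivial. Put
$$
y=|r|-\big(1-C_2(t-1)\gamma\big)V(r).
$$
Because $W_\gamma$ omits the largest gap, $y\ge\max_i r_i$. Thus every item that fits in a bin also fits in the pooled capacity $y$.

Apart from the additive term $C_2(t-1)\gamma A$, the induction hypothesis bounds the value of rejecting an item $u$ by $E_{t-1}(y)$, and the value of packing it by $1+E_{t-1}(y-u+D(u))$. For an item that fits, we claim that
$$
1+E_{t-1}(y-u+D(u))\le\max\{E_{t-1}(y),\,1+E_{t-1}(y-u)\}+D(u)E_{t-1}'(y^-),
$$
with $y^-$ as in Lemma 1. If $u-D(u)>z_t(y)$, the left side is at most $E_{t-1}(y)$ by the definition of $z_t$. Otherwise $y-u\ge y^-$, since $D(u)\le\gamma\le1/t$, and the claim follows from concavity.

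Integrating over $u$ and using (2), (3) and Lemma 1, we obtain
$$
B_t(r)\le E_t(y)+C_1\bar D\,E_t'(2y)+C_1\bar D+C_2(t-1)\gamma A .
$$
By (18), $C_1\bar D\le C_1\gamma y\le y$. So by concavity the first two terms total at most $E_t(y+C_1\bar D)$. Also by (18), $C_1\bar D\le C_2\gamma V(r)\le C_2\gamma A$. This proves (16), and (17) follows by concavity. ∎

## 6. Asymptotics for fixed $c$

**Theorem 5.** *For fixed $c\ge2$,*
$$
\liminf_{n\to\infty}\Delta_n(c)/\varepsilon\ge\tfrac12H_{c-1}.
$$

*Proof.* Use an optimal packing rule. Fix $L>2C_2$, and put $\gamma=L/n$ and $s=\lceil n/L^2\rceil$. Then $s\gamma\le2/L$ for large $n$. Let $\mathcal G=\mathcal R_s\cap\{J_s=0\}$. Theorem 3 gives $\Delta\to0$, so $\mathbf P(\mathcal G)\to1$ by (8).

Call a bin *low* once its gap is at most $4\varepsilon$. List the bins as $i_{c-1},i_{c-2},\dots,i_0$ in the order in which they become low, putting last those that are not low at time $s$. On $\mathcal G$, for large $n$, we have $x_s\ge(1-\eta)c/L^2>4c\varepsilon$. Hence $i_0$ is not low. Since $\gamma<\varepsilon$,
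$$
W_\gamma(r^s)=\sum_{j=1}^{c-1}\min(r^s_{i_j},\gamma)\qquad\text{on }\mathcal G .
$$

Suppose that $\mathcal G$ occurs and that $i_j$ is first low at a time $t\ge s$. Its gap then exceeds $\varepsilon$, because no item larger than $3\varepsilon$ has been accepted. Also $x_t\le j+4c\varepsilon$, so regularity gives
$$
t\le T_j:=(1+2\eta)j/\theta .
$$

Fix $0<w<\gamma$. The moment when the $(c-j)$th bin becomes low is a stopping time. At each later step, a gap exceeding $w$ is reduced to at most $w$ with conditional probability at most $w$. Consider the event that this bin becomes low at a time at most $T_j$, with gap exceeding $w$, and that its gap later falls to at most $w$. This event has probability at most $1-(1-w)^{T_j}$. Therefore
$$
\mathbf P(\mathcal G,\ r^s_{i_j}>w)\ge(1-w)^{T_j}-(1-\mathbf P(\mathcal G)).
$$
Integrate over $0<w<\gamma$ and sum over $j$. Since $\gamma T_j\ge L/c$,
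$$
\mathbf E[W_\gamma(r^s);\mathcal G]\ge\frac{1-e^{-L/c}}{1+2\eta}\,\theta H_{c-1}-o(\theta).
$$

Apply (17) on $\mathcal G$ with $A=c\gamma$, so that $V=W_\gamma$. Off $\mathcal G$, use $E_s(x_s)\ge B_s(r^s)$. By (5) and (9),
$$
\Delta\ge\Big(1-\frac{2C_2}L\Big)\frac{1-\eta}{\varepsilon}\,\mathbf E[W_\gamma(r^s);\mathcal G]-\frac{2C_2c}{n}.
$$
Now $\theta/\varepsilon=\varepsilon/2$, and the last term is $o(\varepsilon)$. Let $n\to\infty$, then $L\to\infty$ and $\eta\to0$. ∎

For two bins this bound is attained by finishing the first bin with the naive rule of [6], which takes every item that fits and is related there to record-breaking.

**Theorem 6.** *$\Delta_n(2)\sim n^{-1/2}$ as $n\to\infty$.*

*Proof.* Here $\varepsilon/2=n^{-1/2}$, so Theorem 5 gives the lower bound.

For the upper bound, modify the rule of Section 4 as follows. Take $s=\lceil\eta n\rceil$ and omit (F2). Replace (a) by the instruction that, once bin 1 is waiting, it receives every item that fits in it and remains waiting. Such items have size at most $5a$, so they are accepted.

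Instruction (c) can still be carried out, since the waiting gap is at most $5a$. We now have $w_t=0$ for all $t>s$. The estimates for (F1) and (F3) are unchanged, so (13) holds.

In the absence of failure, bin 1 is waiting from time $\tau_1$ to time $s$. While its gap exceeds $w$, each item reduces it to at most $w$ with probability $w$. Its expected gap at time $s$, on the event of no failure, is thus at most
$$
\int_0^1(1-w)^{\tau_1-s}\,dw\le\frac2{(1-5\eta)n}.
$$
By (5), discarding this gap costs at most $(1+\eta)/\varepsilon$ per unit. Hence (15) gives
$$
\Delta_n(2)\le\frac{1+\eta}{1-5\eta}\,n^{-1/2}+o(n^{-1/2}).
$$
Let $\eta\to0$. ∎

## 7. Asymptotics for $c\to\infty$

With many bins, no rule gains from the device of Theorem 6 to first order.

**Theorem 7.** *If $c\to\infty$ and $c/n\to0$, then $\Delta_n(c)\sim\sqrt{2c/n}\,\log c$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound we follow the sum of the gaps, each truncated at a level that rises as time runs out. Bins that are far from full push this sum up. Nearly full bins can pull it down, but on average no faster than the rising level pushes it up. The bins whose gaps are already below the level must share the same few items, so together they count as only one bin.

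Use an optimal packing rule, and now put
$$
s=\lceil\theta^{-1}\log^2c\rceil,\qquad t_0=\theta^{-1}\log^3c,\qquad \gamma_t=\frac{2(1-3\eta)}{t+t_0},\qquad \delta_t=\gamma_{t-1}-\gamma_t .
$$
For large $c$ we have $s<n$ and
$$
\gamma_0\le\frac{2\theta}{\log^3c},\qquad s\gamma_s=o(1),\qquad \tfrac12\gamma_{t-1}^2\le(1-2\eta)\delta_t. \tag{19}
$$
Since $\Delta=O(\varepsilon\log c)$, Lemma 2 shows that with probability $1-o(1)$,
$$
\mathcal R_s\text{ occurs}\qquad\text{and}\qquad\gamma_0J_s\le\theta. \tag{20}
$$

Let $G_t=\sum_i\min(r^t_i,\gamma_t)$. At time $t$ classify the bins by their gaps, and let

- $N_t'$ be the number of gaps exceeding $\eta$;
- $N_t$ be the number of gaps in $[\gamma_{t-1},\eta]$;
- $Q_t$ be the sum of the gaps smaller than $\gamma_{t-1}$.

Then
$$
x_t\le N_t'+\eta N_t+Q_t. \tag{21}
$$

Pass from $G_t$ to $G_{t-1}$ by first raising the level and then placing the item. Raising the level adds at least $(N_t'+N_t)\delta_t$. Placing the item subtracts at most $\gamma_{t-1}$. Let $D_t$ be the amount subtracted if $X_t\le3\varepsilon$, and 0 otherwise. When (20) holds,
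$$
G_s\ge\sum_{t>s}\big[(N_t'+N_t)\delta_t-D_t\big]-\theta. \tag{22}
$$

A bin counted by $N_t'$ cannot contribute to $D_t$, because $\eta-3\varepsilon>\gamma_0$. Each bin counted by $N_t$ contributes at most $\gamma_{t-1}^2/2$ to the conditional mean of $D_t$. All the remaining bins together contribute at most $\mathbf E(X_t;X_t<\gamma_{t-1})=\gamma_{t-1}^2/2$. By (19),
$$
\mathbf E(D_t\mid\mathcal F_t)\le(1-2\eta)(N_t+1)\delta_t .
$$
Since $0\le D_t/\theta\le\gamma_0/\theta=o(1)$, we have $e^{D_t/\theta}\le1+(1+\eta)D_t/\theta$. Thus
$$
\mathbf E(e^{D_t/\theta}\mid\mathcal F_t)\le\exp\{(1-\eta)(N_t+1)\delta_t/\theta\}.
$$
Markov's inequality for the resulting exponential supermartingale shows that, with probability at least $1-c^{-\eta}$,
$$
\sum_{t>s}D_t\le(1-\eta)\sum_{t>s}(N_t+1)\delta_t+\eta\theta\log c. \tag{23}
$$
Combining (21), (22) and (23), we find that with probability $1-o(1)$,
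$$
G_s\ge\sum_{t>s}(x_t-Q_t-1)\delta_t-\eta\theta\log c-\theta. \tag{24}
$$

A gap counted in $Q_t$ stays below the level, and what is left of it at time $s$ is counted fully in $G_s$. It can receive only items with $X_u<\gamma_{u-1}$. By (19), the total size of all such items has mean at most $\sum_u\delta_u\le\gamma_0=o(1)$. So with probability $1-o(1)$ we have $Q_t\le G_s+1$ for every $t>s$, and then
$$
\sum_{t>s}(Q_t+1)\delta_t\le\gamma_0(G_s+2). \tag{25}
$$

Since $n/t_0=c/\log^3c$, on $\mathcal R_s$ we also have
$$
\sum_{t>s}x_t\delta_t\ge2(1-\eta)(1-3\eta)\,\theta\sum_{t=s+1}^n\frac t{(t+t_0)^2}\ge(2-8\eta-o(1))\,\theta\log c. \tag{26}
$$
From (24)–(26) it follows that, with probability $1-o(1)$, the event $\mathcal R_s$ occurs and
$$
W_{\gamma_s}(r^s)\ge G_s-\gamma_s\ge A:=(2-10\eta)\,\theta\log c .
$$

On this event apply (17) with $t=s$ and $\gamma=\gamma_s$. Off it, use $E_s(x_s)\ge B_s(r^s)$. By (5), (9) and (19),
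$$
\Delta\ge(1-o(1))\frac{(1-\eta)A}{\varepsilon}=(1-o(1))(1-\eta)(1-5\eta)\,\varepsilon\log c .
$$
Let $\eta\to0$. ∎

We can now collect the results.

**Theorem 8.** *The bounds (1) hold uniformly in $c\ge2$. In particular, there is a $\theta_0>0$ such that*
$$
\tfrac13H_{c-1}\sqrt{2c/n}\ \le\ \Delta_n(c)\ \le\ 2H_{c-1}\sqrt{2c/n}\qquad\text{whenever } 2\le c\le\theta_0n .
$$
*In this range, as $n\to\infty$, we have $\Delta_n(c)\to0$ if and only if $c=o(n/\log^2n)$. If $c\sim\kappa n/\log^2n$ with $\kappa>0$, then $\Delta_n(c)\to\sqrt{2\kappa}$.*

*Proof.* The upper bound in (1) is Theorem 3. Every sequence of pairs $(n,c)$ with $c/n\to0$ has a subsequence on which $c$ is constant or tends to infinity. Theorems 5 and 7 therefore give the uniform lower bound.

It follows that, in the stated range, $\Delta_n(c)\to0$ exactly when $c\log^2c=o(n)$. This is equivalent to $c\log^2n=o(n)$: both hold when $c\le\sqrt n$, and otherwise the two logarithms are comparable. The last assertion is a case of Theorem 7. ∎

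## 8. Final remarks

For fixed $c\ge3$ we have located $\Delta_n(c)$ asymptotically only within a factor of 2. We expect $\sqrt n\,\Delta_n(c)$ to converge. Finding the limit appears to require the optimal way of sharing items of size $O(1/n)$ among several nearly full bins.

For $c/n=\theta$ fixed, Theorem 8 gives the order $\log n$ when $\theta\le\theta_0$. We have not estimated $\theta_0$, nor found the coefficient of $\log n$ except in the limit $\theta\to0$. The rule of Section 4 needs many items per bin, and a different construction would be required as $\theta$ approaches $1/2$.

The uniform distribution is used both in the concavity of $E_t$ and in the probabilities of filling small gaps. For the distributions $F(x)\sim Ax^\alpha$ considered in [6], the cost of partitioning presumably depends on the fine structure of $F$ as well as on $\alpha$. We leave this question open.
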